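# Automata Cascades: Tight Sample Complexity and the Role of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An automata cascade describes a finite-state system as an acyclic network of small components. Ronca, Knorozova and De Giacomo bounded the sample complexity of cascades from above, by counting the behaviours of each component and multiplying. We replace their bound with tight ones. First, we determine the largest dimension of a class of cascades with given parameters, up to a factor $1+o(1)$. This saves a logarithmic factor in the cost of learning the wiring and the core semiautomata. Second, we prove a converse to the counting argument that holds class by class. For *every* choice of classes of input and output functions, a cascade ending in one counter modulo two attains the counting bound, up to a universal constant. Third, we show that this is a property of groups. A semiautomaton with an idle letter can take the place of the counter if and only if it is not group-free. For some classes, cascades of few flip-flops beat the counting bound by an unbounded factor.

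## 1 Introduction

Many dynamical systems have a huge number of states but only a moderate number of parts. Automata cascades, which originate in the theory of Krohn and Rhodes (1965), make the parts explicit. This matters for learning. The sample complexity of unstructured automata is at least linear in the number of states (Ishigami and Tani 1997). For cascades, Ronca, Knorozova and De Giacomo (2023) proved the bound
$$O\big(d\cdot w\cdot \log(d\cdot w\cdot M\cdot|\Pi|\cdot|\Gamma|)\big).$$
Here $d$ is the number of components, $w$ measures the complexity of one component, $M$ is the maximum length of a string, and $\Pi,\Gamma$ are the internal and output alphabets of a component.

Their result leaves three questions open, and we answer them in turn.

*What is the best bound in terms of such parameters?* Theorem 2 gives a smaller upper bound and a lower bound that matches it in all parameters at once, including the leading constant of the dimension.

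*What is the best bound for given classes of input and output functions?* A worst-case construction says little about the classes one actually uses. Theorem 3 determines the answer for all classes, up to a universal constant, in terms of their growth functions.

*Does the kind of component matter?* The existing bound depends on how many core semiautomata are available, and not on what they are. Theorem 4 shows that the presence of groups, which governs the expressivity of cascades, also governs whether the counting argument is always tight.

The following example accompanies the results.

**Example 1.** At every step an agent receives a video frame $x\in X$ and $d\ge2$ Boolean signals. It applies to the frame $d$ detectors, chosen from a class $\mathcal F$ of Boolean functions. A controller then tracks the progress of a task. The controller is a cascade of $d+1$ two-state automata with Boolean outputs. Each of them reads three bits among the signals, the detectors, and the outputs of its predecessors. The detectors, the automata, and the wiring all have to be learned.

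Proofs are in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are in base two. Classes of functions are non-empty and have a finite codomain. Strings are non-empty and have length at most $M$. Coordinates of a letter may range over different sets. A common domain is obtained by taking the union of these sets and extending all functions by a default value.

## 3 Learning Theory

**Growth and Dimension.** Let $\mathcal F$ be a class of functions from $X$ to $Y$. Its *growth* $G(\mathcal F,t)$ is the largest number of tuples $\langle f(x_1),\dots,f(x_t)\rangle$ that it produces on $t$ points. A Boolean class *shatters* $t$ points if it produces all $2^t$ tuples on them, and its VC dimension is the supremum of such $t$. In general, the *dimension* $\dim(\mathcal F)$ is the VC dimension of the functions $(x,y)\mapsto\mathbf 1[f(x)=y]$.

By the lemma of Sauer (1972), a Boolean class of dimension at most $h$ has growth at most $(et/h)^h$ for $1\le h\le t$. Applying it to the pairs $(x,y)$ gives
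$$G(\mathcal F,t)\le (e\,t\,|Y|/h)^h\qquad\text{whenever }\dim(\mathcal F)\le h\le t. \tag{1}$$
For $h=0$ the right-hand side is read as $1$.

**Sample Complexity.** Fix a loss with values in $\{0,1\}$ and constants $\epsilon,\eta\le 1/100$. The *sample complexity* $S(\mathcal F)$ is the least number of i.i.d. labelled examples that suffice to come within $\epsilon$ of the best risk in $\mathcal F$, with probability $1-\eta$, for every distribution and target. We use two standard facts, under the usual measurability assumptions (Shalev-Shwartz and Ben-David 2014).

- If $G(\mathcal F,\ell)<2^\ell$ for all $\ell>v$, then $\dim(\mathcal F)\le v$ and $S(\mathcal F)\in O(v+1)$. The reason is that the class of losses has VC dimension at most $v$.
- For Boolean classes with the misclassification loss, $S(\mathcal F)\in\Omega(\dim(\mathcal F))$. Our lower bounds refer to this loss.

## 4 Automata Cascades

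We use the formalism of Ronca, Knorozova and De Giacomo (2023). A *semiautomaton* $\langle\Pi,Q,\delta,q_{\rm init}\rangle$ has a finite alphabet $\Pi$, a finite set of states $Q$, a transition function $\delta:Q\times\Pi\to Q$, and an initial state.

**Definition 1.** A *component* over letters with $a$ coordinates consists of a set of $m$ coordinates, an input function $\phi$, a core semiautomaton, and an output function $\theta$ with values in an alphabet $\Gamma$. Let $\sigma$ be the projection of the current letter on the $m$ coordinates. In state $q$, the component outputs $\theta(q,\sigma)$ and moves to $\delta(q,\phi(\sigma))$.

In a *cascade* $A_1\ltimes\dots\ltimes A_d$, component $A_i$ reads the external letter extended with the current outputs of $A_1,\dots,A_{i-1}$. The value of the cascade on a string is the last output of $A_d$. The cascade is an *acceptor* if this value is Boolean.

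A class of components is specified by $m$ and by classes $\Phi,\Delta,\Theta$ of input functions, cores, and output functions, with $\Delta$ finite. The projection ranges over the set $\pi^a_m$ of all $\binom am$ choices. The component is *fixed* if $m=a$ and the three classes are singletons. A class of cascades is a product of classes of components.

### 4.1 Prime Components

A *flip-flop* has states $0,1$ and three internal letters, which set the state to $1$, reset it to $0$, or leave it unchanged. A *2-counter* adds its Boolean internal letter to its state modulo two. A letter is *idle* if it leaves every state unchanged, so both have an idle letter.

A semiautomaton is *group-free* if no word cyclically permutes two or more of its states. By the theorem of Krohn and Rhodes (1965), the state of any group-free semiautomaton is computed by a cascade of flip-flops reading the same letters.

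### 4.2 Existing Sample Complexity Results

**Theorem 1** (Ronca, Knorozova and De Giacomo 2023, Theorem 7). *Let $\mathcal C$ be a class of cascades with $d$ components. Then*
$$G(\mathcal C,\ell)\le\prod_{i=1}^d|\pi^{a_i}_{m_i}|\cdot|\Delta_i|\cdot G(\Phi_i,\ell M)\cdot G(\Theta_i,\ell M). \tag{2}$$
*Let $w=\log|\pi^a_m|+\log|\Delta|+\dim(\Phi)+\dim(\Theta)\ge2$, where each quantity is maximised over the components. Then*
$$\dim(\mathcal C)\le 2dw\log(d\,w\,e\,M\,|\Pi|\,|\Gamma|). \tag{3}$$

**Definition 2.** The *counting bound* $\Lambda(\mathcal C)$ is the supremum of the integers $\ell\ge 0$ for which the right-hand side of (2) is at least $2^\ell$.

Thus $\dim(\mathcal C)\le\Lambda(\mathcal C)$ and $S(\mathcal C)\in O(\Lambda(\mathcal C)+1)$.

## 5 Sample Complexity of Automata Cascades

### 5.1 Results for Given Dimensions

Fix integers $d\ge1$, $b,h,g\ge0$ with $h+g\ge1$, and $M,k,k'\ge2$. A class of cascades has *type* $(d,b,h,g,k,k')$ if at most $d$ of its components are not fixed, and each of those satisfies
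$$|\pi^{a_i}_{m_i}|\cdot|\Delta_i|\le2^b,\quad\dim(\Phi_i)\le h,\quad\dim(\Theta_i)\le g,\quad|\Pi_i|\le k,\quad|\Gamma_i|\le k'.$$
Define
$$V=d\,\big(b+h\log(dMk)+g\log(dMk')\big),\qquad W=d\,(h+g).$$

**Theorem 2.**

*(i) Every class $\mathcal C$ of this type satisfies*
$$\dim(\mathcal C)\le\Lambda(\mathcal C)\le V+W\log(28V/W),\qquad S(\mathcal C)\in O(V).$$

*(ii) Some class $\mathcal C$ of acceptors of this type, with $d$ components followed by one fixed flip-flop, satisfies*
$$\dim(\mathcal C)\ge V-O\big(W\log(V/W)\big),\qquad S(\mathcal C)\in\Omega(V).$$

Note that $V/W\ge\log(2dM)$. Hence the largest dimension of a class of the given type is $(1+o(1))\,V$ as $dM\to\infty$, uniformly in the other parameters.

### 5.2 Results for Given Classes

The lower bound above uses classes designed for the purpose. The next theorem applies to arbitrary ones.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\mathcal F_1,\dots,\mathcal F_d$ be any classes of functions, and let $M\ge2$. There is a class $\mathcal C$ of acceptor cascades with $d$ components followed by a fixed 2-counter, in which the only unknown part of component $i$ is an input function from $\mathcal F_i$, such that*
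$$\Lambda(\mathcal C)/C\ \le\ \dim(\mathcal C)\ \le\ \Lambda(\mathcal C)=\sup\Big\{\ell:\ \prod_{i=1}^dG(\mathcal F_i,\ell M)\ge2^\ell\Big\}.$$
*The same holds if any of the $\mathcal F_i$ are used as classes of output functions instead.*

The constant does not depend on the sizes of the codomains. The difficulty is that $2^\ell$ patterns on $\ell M$ letters yield, through Sauer's lemma, only about $\ell/\log M$ shattered points, even for a single Boolean class. We first compress the patterns to $O(\ell)$ bits, each computed from a single string, and only then apply the lemma.

The method also determines the sample complexity of natural classes where nothing is fixed.

**Corollary 1.** *For every class $\mathcal F$ of detectors, the cascades of Example 1 have sample complexity*
$$\Theta\Big(d\log d+\sup\big\{\ell:\ G(\mathcal F,\ell M)^d\ge2^\ell\big\}\Big),$$
*with constants independent of $\mathcal F$, $d$ and $M$.*

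### 5.3 Results for Given Semiautomata

We now ask which components can take the place of the counter.

**Definition 3.** Let $\mathcal F$ be a class of functions from $X$ to $Y$. A *readout* is a fixed acceptor cascade $R$ over an alphabet $Z\times Y$, for some set $Z$ of *side letters*. The class $\mathcal F\ltimes R$ has external alphabet $X\times Z$. On letter $(x,z)$, a one-state component outputs $f(x)$ for an unknown $f\in\mathcal F$, and $R$ reads $(z,f(x))$.

The counting bound of $\mathcal F\ltimes R$ is the same for all readouts, namely
$$\lambda_M(\mathcal F)=\sup\{\ell:\ G(\mathcal F,\ell M)\ge2^\ell\}.$$

**Theorem 4.** *Let $D$ be a semiautomaton with an idle letter and with all states reachable.*

*(i) If $D$ is not group-free, there is a constant $C_D$ such that, for all $\mathcal F$ and $M$, some one-component readout $R$ with core $D$ has $\dim(\mathcal F\ltimes R)\ge\lambda_M(\mathcal F)/C_D$.*

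*(ii) For all $\mathcal F$ and $M\ge2$, some readout $R$ of $\lfloor\log M\rfloor$ flip-flops has $\dim(\mathcal F\ltimes R)\ge\lambda_M(\mathcal F)/C$, with $C$ universal.*

*(iii) There is a universal constant $C_0$ with the following property. Let $L\ge26$, $r\ge1$ and $M\ge4$ be integers with $C_0\,r\,L^L\log\log M\le\log M$. Then some Boolean class $\mathcal F$ has $\lambda_M(\mathcal F)=LM$, while every readout $R$ of $r$ flip-flops has*
$$\dim(\mathcal F\ltimes R)<26M=\frac{26}{L}\,\lambda_M(\mathcal F).$$

**Corollary 2.** *For $D$ as in Theorem 4, the conclusion of part (i) holds if and only if $D$ is not group-free.*

### 5.4 Aspects and Implications of the Results

Bound (3) is always at least $2V$, and it can exceed $V$ by an unbounded factor. It charges a logarithm to the choice of wiring and cores, which in fact costs only $b$ per component. It also has $w$ inside the logarithm, which is unnecessary. By Theorem 2(ii), nothing else can be removed.

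**Example 2.** Let the detectors of Example 1 have dimension $n\ge1$. The wiring gives $b\in\Theta(\log d)$. Bound (3) has order $d(n+\log d)\log(dnM)$, whereas Theorem 2 gives $O(dn\log(dM))$. For constant $n$ and $M$, this is the difference between $d\log^2d$ and $d\log d$.

Corollary 1 says more. Half-spaces in $\mathbb R^n$ have growth at least $(t/n)^n$ for $t\ge n$, so their sample complexity is $\Theta(dn\log(dM))$. Every infinite class has growth at least $t+1$, and hence it needs $\Omega(d\log(dM))$ examples. So the sample complexity is bounded in $M$ exactly when the class of detectors is finite.

Theorem 4(iii) is an upper bound that cannot be derived from (2). For a fixed number of flip-flops, it improves on the counting bound by a factor $\Omega(\log\log M/\log\log\log M)$. Together with part (ii), it shows that the number of flip-flops needed to match one counter on all classes lies between $\Omega(\log M/\log\log M)$ and $\log M$. The saving holds for particular classes, which depend on $M$. It cannot hold for all classes, since for $b=0$ and $k=2$ the cascades in Theorem 2(ii) consist of flip-flops only.

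## 6 Related Work

The closest result is Theorem 1. Later work on cascades, such as (Borelli et al. 2025; 2026), concerns expressivity and succinctness. We know of no earlier lower bound matching Theorem 1.

Theorem 2(i) solves inequality (2) more carefully, in the manner of the classical bounds for composed classes (Blumer et al. 1989; Baum and Haussler 1989). Two stateless cases of Theorem 2(ii) are known. For multiple-instance learning with bags of size $M$, Sabato and Tishby (2012) prove the lower bound $h\lfloor\log M\rfloor$ for a designed class of dimension $h$, and a bound of the same order for half-spaces. Our markings extend their construction. Unions of $d$ concepts can have dimension $\Omega(hd\log d)$, as shown probabilistically by Eisenstat and Angluin (2007) and for half-spaces by Csikós, Mustafa and Kupavskii (2019). These lower bounds are for specific classes, whereas Theorem 3 covers every class.

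The dependence on length has also been studied for autoregressive generation (Hanneke, Mehalel and Moran 2026; Doron-Arad, Mehalel and Mossel 2026). There a function is applied to its own outputs, which does not happen in a cascade.

Our compression step adapts the random binning used for distributed source coding (Slepian and Wolf 1973; Cover 1975). Programs over semiautomata, and the correspondence between group-free programs and bounded-depth circuits, are from Barrington and Thérien (1988). Theorem 4(iii) uses the multi-switching lemma of Håstad (2014), in the multi-output form that Bene Watts et al. (2019) derived from work of Rossman.

## 7 Conclusion

The counting bound is the right measure of sample complexity for arbitrary classes of input and output functions, as soon as a cascade may combine them through a group. It remains open how large the saving of a bounded number of flip-flops can be, and which property of a class determines it.

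## A Proofs

In the constructions for Theorems 2–4, every component has $m=a$ and its functions ignore the coordinates they do not need. So there is no choice of projection.

### A.1 Proof of Theorem 2(i) (Upper Bound)

Let $\ell\ge W$ be such that the right-hand side of (2) is at least $2^\ell$. By (1),
$$\ell\le db+dh\log\frac{e\ell Mk}{h}+dg\log\frac{e\ell Mk'}{g}
=V+W\log\frac{e\ell}{W}+d\Big(h\log\frac{h+g}{h}+g\log\frac{h+g}{g}\Big),$$
where terms with coefficient zero are omitted. The last summand is at most $W$, since binary entropy is at most one.

Put $x=\ell/W$ and $v=V/W\ge2$, so that $x\le v+\log(2ex)$. From $\log(2ex)\le x/2+3$ we get $x\le2v+6\le5v$. Substituting back gives $x\le v+\log(28v)$, as claimed. Any $\ell<W$ satisfies the bound trivially. ∎

### A.2 Proof of Theorem 2(ii) (Lower Bound)

The first lemma stores almost $d\log d$ independent bits in a permutation, each readable from a single entry.

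**Lemma 1.** *For every $d\ge1$ there are maps $c_s:[d]\to\{0,1\}^{\beta_s}$, for $s\in[d]$, with $\sum_s\beta_s\ge d\log d-O(d\log\log4d)$ and the following property. For all words $y_s\in\{0,1\}^{\beta_s}$, some permutation $\iota$ of $[d]$ has $c_s(\iota(s))=y_s$ for every $s$.*

*Proof.* For $d<256$ take all $\beta_s=0$. Otherwise let
$$n=d-\lceil d/\log d\rceil,\qquad\beta=\lfloor\log(d/(4\log^2d))\rfloor\ge0.$$
Take $\beta_s=\beta$ for $s\le n$ and $\beta_s=0$ for $s>n$. Then $n\beta\ge d\log d-2d\log\log d-5d$.

Choose the maps uniformly at random. It suffices to find distinct representatives of the sets $c_s^{-1}(y_s)$ for $s\le n$, since the other entries of $\iota$ are unconstrained. Suppose Hall's condition fails for some choice of words. Then, for some $u\in[n]$, there are $u$ indices, words for these indices, and a set of $u$ points containing all the corresponding preimages. There are at most $d^{3u}$ such choices. Since $d-u\ge d/\log d$, each has probability at most
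$$(1-2^{-\beta})^{u(d-u)}\le e^{-4u\log d}\le d^{-4u}.$$
The total is at most $\sum_{u\ge1}d^{-u}<1$. ∎

**The class.** Let $\Pi=\{0,\dots,k-1\}$, $\Gamma=\{0,\dots,k'-1\}$ and $Q=\{0,1\}^b\times\Pi$. An *address* is either blank or a triple $(j,s,t)\in[h+g]\times[d]\times[M-1]$. The addresses with a given $j$ form *block* $j$. It is an *input block* if $j\le h$, and an *output block* otherwise.

An *input marking* is a map from addresses to $\Pi$ that is non-zero on at most one address of each input block, and zero elsewhere. We call a non-zero entry a *mark*. *Output markings* are defined likewise, with $\Gamma$ and the output blocks.

An external letter is a triple $(\alpha,E,F)$, where $\alpha$ is an address, $E\subseteq[d]\times Q$ and $F\subseteq[d]\times\Gamma$. Component $i$ is determined by an input marking $\mu_i$, an output marking $\nu_i$, and a word $u_i\in\{0,1\}^b$.

- Its input function returns $\mu_i(\alpha)$.
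- Its core starts in $(u_i,0)$. It keeps the first coordinate and overwrites the second with the internal letter.
- In state $q$, it outputs $\nu_i(\alpha)$ if $\alpha$ is in an output block, and $\mathbf 1[(i,q)\in E]$ otherwise.

The final flip-flop accepts if, at the current step or an earlier one, some component $i$ had an output $o$ with $(i,o)$ in the set $F$ of that step.

There are $2^b$ cores. Next consider a condition of the form "the input function has a given value on a given letter". If it is not constant, it concerns a single input block. Up to negation, it says that the mark of the block is at $\alpha$, or that it is at $\alpha$ and has a given value. Two such conditions on one block are incompatible, or one implies the other, so they cannot be shattered. Hence $\dim(\Phi_i)\le h$. In the same way $\dim(\Theta_i)\le g$, and the class has the required type.

**The shattered strings.** Let $k_j$ be $k$ for input blocks and $k'$ for output blocks. Fix a surjection $e_j$ from $[M-1]\times[k_j-1]$ onto the binary words of length
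$$\lfloor\log((M-1)(k_j-1))\rfloor\ge\log(Mk_j)-3.$$
A mark of component $i$ at $(j,s,t)$ with value $v$ gets the *code* $c_s(i)\,e_j(t,v)$.

For each $j$, $s$, and position $r$ in such a code, we build a string with addresses $(j,s,1),\dots,(j,s,M-1)$, blank. Let $P_t$ be the set of pairs $(i,v)$ with $v\ne0$ such that bit $r$ of $c_s(i)\,e_j(t,v)$ is $1$.

- For an output block, let $E=\emptyset$ throughout. Let $F=P_t$ at step $t<M$, and $F=\emptyset$ at step $M$.
- For an input block, let $F=[d]\times\{1\}$ throughout. Let $E=\emptyset$ at step $1$, and $E=\{(i,(u,v)):(i,v)\in P_t\}$ at step $t+1$.

In both cases the string is accepted exactly when some mark on its addresses has bit $r$ of its code equal to $1$.

A labelling of these strings prescribes one code for each pair $(j,s)$. Fix $j$. Lemma 1 gives a permutation $\iota$ that realises the first part of every code. Let component $\iota(s)$ place its mark for block $j$ at $(j,s,t)$ with value $v$, where $e_j(t,v)$ is the second part of the code. Then each string meets exactly one mark and receives its prescribed label. Different blocks are handled independently.

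In addition, each bit of each $u_i$ is read by a one-letter string with blank address, through a suitable $E$. The words $u_i$ do not affect the previous strings. So the number of shattered strings is at least
$$db+(h+g)\sum_s\beta_s+d\sum_j\big(\log(Mk_j)-3\big)\ \ge\ V-O(W\log\log4d).$$
Since $V/W\ge\log4d$, this proves the bound on the dimension.

Finally, for each $i$ and $j$, a two-letter string of the same kind tests whether component $i$ has a mark at $(j,1,1)$. These $W$ strings are shattered. This gives dimension $\Omega(V)$ when $V/W$ is below any given constant, and the previous bound gives it otherwise. ∎

### A.3 From Growth to Shattering

A random Boolean function on a set is *$c$-separating* if it takes different values on any two given distinct elements with probability at least $1/c$.

**Lemma 2.** *For every integer $c\ge2$ there is a constant $C(c)$ with the following property. Let $\ell\ge1$ and $n=c\ell$. Let $F\subseteq\Sigma^n$ have at least $2^\ell$ elements, and let $\mathcal H$ be a $c$-separating distribution of functions on $\Sigma$. Then there are $v\ge\ell/C(c)$ indices $i_1,\dots,i_v\in[n]$, not necessarily distinct, and functions $H_1,\dots,H_v$ in the support of $\mathcal H$, such that*
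$$\{\langle H_1(f_{i_1}),\dots,H_v(f_{i_v})\rangle: f\in F\}=\{0,1\}^v.$$

*Proof.* Assume $|F|=2^\ell$. Choose an integer $\beta$, depending only on $c$, such that
$$(e(1+c\beta))^{1/\beta}\le2^{1/4},\qquad(1-2^{-\beta})^c\ge2^{-1/4}.$$

*Step 1: bounding the branching.* In the prefix tree of $F$, rank the children of each node by non-increasing number of leaves. A child of rank $r$ has at most a fraction $1/r$ of the leaves of its parent. So the ranks $r_1,\dots,r_n$ along any word satisfy $\prod_ir_i\le2^\ell$.

The *profile* of the word is the vector with entries $u_i=\lfloor(\log r_i)/\beta\rfloor$. Its entries sum to at most $j=\lfloor\ell/\beta\rfloor$. Hence the number of profiles is at most
$$\binom{n+j}{j}\le(e(1+c\beta))^{\ell/\beta}\le2^{\ell/4}.$$
Let $F'$ consist of the words with a most frequent profile $u$. Then $|F'|\ge2^{3\ell/4}$. In the prefix tree of $F'$, a node at depth $i-1$ has fewer than $2^{\beta(u_i+1)}$ children.

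*Step 2: compressing each coordinate.* For each $i$, draw $c\beta(u_i+2)$ functions from $\mathcal H$, all independently. Two distinct symbols agree under all of them with probability at most $2^{-\beta(u_i+2)}$.

Call $f\in F'$ *clean* if, for every $i$, the functions drawn for $i$ distinguish $f_i$ from every other symbol that follows $f_1\dots f_{i-1}$ in $F'$. This fails at a given $i$ with probability at most $2^{-\beta}$, independently over $i$. So $f$ is clean with probability at least $(1-2^{-\beta})^{c\ell}\ge2^{-\ell/4}$. Fix a draw with at least $2^{\ell/2}$ clean words. Two clean words are distinguished at the first coordinate where they differ.

*Step 3: shattering.* We have at least $2^{\ell/2}$ distinct binary vectors of length
$$N=\sum_ic\beta(u_i+2)\le(c+2c^2\beta)\,\ell.$$
Their VC dimension $v$ is at least $1$, and Sauer's lemma gives $v\log(eN/v)\ge\ell/2$. Since $N/\ell$ is bounded in terms of $c$, the ratio $v/\ell$ is bounded below in terms of $c$. ∎

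A *program* of arity $m$ and length $n$ for a readout $R$ is a sequence $(z_1,i_1),\dots,(z_n,i_n)$ in $Z\times[m]$. It maps $y\in Y^m$ to the value of $R$ on $(z_1,y_{i_1})\dots(z_n,y_{i_n})$.

**Lemma 3.** *Suppose $R$ has a $c$-separating random program of arity $m$ and length at most $M'$. Then, for every $\mathcal F$, the class $\mathcal F\ltimes R$ has dimension at least $\lambda_{cm}(\mathcal F)/C(c)$ on strings of length at most $M'$.*

*Proof.* Let $\mathcal F$ produce at least $2^\ell$ tuples on $\ell cm$ points, with $\ell\ge1$. Split the points into $c\ell$ groups of $m$, and apply Lemma 2 with $\Sigma=Y^m$. Consider a program applied to the values of $f$ on a group $x_1,\dots,x_m$. Its result is the value of the cascade given by $f$ on the string $(x_{i_1},z_1)\dots(x_{i_n},z_n)$. So at least $\ell/C(c)$ such strings are shattered. ∎

We will also use that $\lambda_M(\mathcal F)$ is non-decreasing in $M$.

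### A.4 Proof of Theorem 3 (Arbitrary Classes)

Let $\mathcal F_i$ map $X_i$ to $Y_i$, and let $Y=\prod_iY_i$. Let $\mathcal F$ consist of the maps $\langle x_1,\dots,x_d\rangle\mapsto\langle f_1(x_1),\dots,f_d(x_d)\rangle$ with $f_i\in\mathcal F_i$. Points can be chosen separately in each coordinate, so $G(\mathcal F,t)=\prod_iG(\mathcal F_i,t)$.

Take as side letters all functions $H:Y\to\{0,1\}$. Let $R$ be the 2-counter that starts in $0$, has internal letter $H(y)$, and outputs $q\oplus H(y)$. The program $(H_1,1),\dots,(H_m,m)$ computes
$$H_1(y_1)\oplus\dots\oplus H_m(y_m). \tag{4}$$
For independent uniform $H_t$, it is 2-separating. Take $m=M-1$, so that $2m\ge M$. Lemma 3 gives dimension at least $\lambda_M(\mathcal F)/C(2)$ on strings of length $M-1$.

If $\mathcal F_i$ is a class of output functions, let component $i$ have one state and output $f_i(x_i)$. If it is a class of input functions, let the core store the last internal letter $f_i(x_i)$, and let the component output its state. This delays the value by one step.

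To compensate, prefix each shattered string with a letter having $H\equiv0$, and move every delayed coordinate one step earlier. Vacant entries are filled arbitrarily. The new strings have length $M$ and give the same values as before. Finally, $\Lambda(\mathcal C)=\lambda_M(\mathcal F)$. ∎

### A.5 Proof of Corollary 1 (The Running Example)

Let $\mathcal F^d$ consist of the maps $x\mapsto\langle f_1(x),\dots,f_d(x)\rangle$. Its growth is $G(\mathcal F,t)^d$, so the supremum in the statement is $\lambda=\lambda_M(\mathcal F^d)$.

One of the controllers computes $\bigoplus_t\bigoplus_iz_{t,i}\,f_i(x_t)$, where $z_{t,i}$ is signal $i$ at time $t$. Its first $d$ components accumulate the inner sum, and the last is a 2-counter. Call it $R$. Uniform signals give a 2-separating, and hence 3-separating, program of arity and length $M$. By Lemma 3,
$$\lambda/C(3)\le\lambda_{3M}(\mathcal F^d)/C(3)\le\dim(\mathcal F^d\ltimes R)\le\lambda. \tag{5}$$
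This gives the lower bound $\Omega(\lambda)$.

Every Boolean function of $n$ bits has a circuit with $O(2^n/n)$ binary gates (Lupanov 1958). So, for some $n\le d$ with $2^n\in\Theta(d\log d)$, the controllers compute all functions of $n$ signals on one-letter strings. This gives the lower bound $\Omega(d\log d)$.

Conversely, there are $2^{O(d\log d)}$ controllers. If $\ell\ge2$ strings are shattered, then $2^\ell\le2^{O(d\log d)}\,G(\mathcal F^d,\ell M)$. So either $\ell\in O(d\log d)$ or $G(\mathcal F^d,\ell M)\ge2^{\ell/2}$. In the second case $\lfloor\ell/2\rfloor\le\lambda_{3M}(\mathcal F^d)$, which is $O(\lambda)$ by (5). ∎

### A.6 Proof of Theorem 4(i) and (ii) (Readouts That Attain the Bound)

**(i)** Let the side letter specify a map $Y\to\Pi$ and a map $Q\times Y\to\{0,1\}$. The component uses them as its input and output functions at the current step.

Let the word $w$ cyclically permute states $q_0,\dots,q_{n-1}$, with $n\ge2$. Let the word $u$ lead from the initial state to $q_0$. Put $c=2(|u|+|w|+1)\ge4$.

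If $M<c$, take $m=1$ and the one-step program that outputs a uniformly random Boolean function of $y_1$. It is 2-separating.

Otherwise take $m=\lfloor(M-|u|-1)/|w|\rfloor\ge M/c$, and draw independent uniform functions $H_1,\dots,H_m:Y\to\{0,1\}$. The program first feeds $u$ to the core. Then, for each $t$, it reads $y_t$ for $|w|$ steps. During these steps it feeds $w$ if $H_t(y_t)=1$, and idle letters otherwise. In one last step it outputs a uniformly random Boolean function of the state. Its length is at most $M$.

The state reached has index $\sum_tH_t(y_t)$ modulo $n$. Suppose $y_t\ne y'_t$, and condition on all values of the functions except $H_t(y_t)$. At most one of its two values makes the states for $y$ and $y'$ equal. So the program is 4-separating.

In both cases $cm\ge M$, and Lemma 3 applies.

**(ii)** Let $r=\lfloor\log M\rfloor$ and $m=2^r\ge M/2$. The side letter at time $t$ contains $H_t$ and $t$. Put $o_0(t)=H_t(y_t)$. Flip-flop $i$ stores $o_{i-1}(t)$ when $t\equiv2^{i-1}\pmod{2^i}$, and it is idle otherwise. In state $q$ it outputs $o_i(t)=q\oplus o_{i-1}(t)$.

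By induction on $i$, whenever $2^i$ divides $t$, the bit $o_i(t)$ is the parity of the last $2^i$ values of $o_0$. Hence $o_r(m)$ equals (4), and Lemma 3 applies with $c=2$. ∎

### A.7 Proof of Theorem 4(iii) (Few Flip-Flops)

The class consists of random sets built in $L$ stages, each much sparser than the previous one and each carrying $M$ bits. We show that few flip-flops extract only $O(M)$ bits from all the stages together.

**Parameters.** Let $\ell=LM$, $N=\ell M$ and $X=[N]$. We identify Boolean functions on $X$ with subsets of $X$. A *$p$-random* subset contains each point independently with probability $p$. For $j\in[L]$, let
$$p_j=M^{-L^{j-L}/2},\qquad\text{so that } p_{j+1}=p_j^L\ \text{ and }\ p_L=M^{-1/2}.$$
The hypothesis gives $L,r\le\log M$ and
$$p_j\le p_1\le(\log M)^{-C_0r}. \tag{6}$$
It also gives $\log M\ge C_0$. So, by choosing $C_0$ large, we may assume that $M$ exceeds any universal constant.

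**From readouts to circuits.** Circuits have AND and OR gates of unbounded fan-in over literals. Fix a readout of $r$ flip-flops and a string $(x_1,z_1)(x_2,z_2)\dots$, and regard the bits $f(x)$ as variables.

The internal letter of flip-flop $i$ at time $t$ depends only on $f(x_t)$ and on the current states of the earlier flip-flops. So it is given by DNFs with at most $2^r\le M$ terms. The state of flip-flop $i$ is $1$ exactly when an earlier set, or an initial state $1$, is followed by no reset. This is a DNF with at most $M$ terms in its internal letters. The final output depends on $r+1$ bits. Negations are pushed to the variables by doubling the number of gates.

Thus one string needs $O(rM^2)$ gates and depth $O(r)$. It follows that the values on any $26M\le\ell$ strings form a map
$$T:2^X\to\{0,1\}^{26M}$$
computed by a circuit with at most $s=M^4$ gates and depth at most $c_1r$, for a universal integer $c_1\ge2$. Call every map with such a circuit *admissible*. Fixing variables preserves admissibility. The number of admissible maps is $2^{O(s^2)}\le2^K$, where $K=M^9$.

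We use the following published result.

**Multi-switching lemma** (Bene Watts et al. 2019, Lemma 14). *There is a universal $c_0\ge2$ with the following property. Consider a circuit with at most $s$ gates, depth at most $\kappa$, and $n\le s$ outputs. Independently leave each variable free with probability $\gamma=(c_0\log s)^{-\kappa}$, and otherwise fix it to a uniform bit. For every integer $t\ge1$, except with probability $s2^{-t}$, all outputs of the restricted circuit are computed by one decision tree of depth at most $2t+n\lceil\log s\rceil$.*

This is their statement with the parameter $q=\lceil\log s\rceil$, evaluating the trees of the individual outputs one after another. Lowering the probability of a free variable preserves the conclusion.

We take $\kappa=c_1r$. By (6), $\gamma\ge p_1$ when $C_0$ is large.

**Lemma 4.** *Let $T$ be admissible, let $p\in\{p_1,\dots,p_L\}$, and let $0\le p'\le2p^L$. One can assign to every $B\subseteq X$ a list $\mathcal L(B)$ of at most $2^{24M+1}$ values so that, for a $p$-random $B$ and an independent $p'$-random $E$,*
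$$\Pr[\,T(B\cup E)\notin\mathcal L(B)\,]\le2^{-3\ell}.$$

*Proof.* Fix each variable to $0$ with probability $1-2p/(1-\gamma)$, and apply the restriction of the multi-switching lemma to the others. Let $B$ be the set of variables fixed to $1$, and let $A$ be the set of free variables. Then $B$ is $p$-random. Given $B$, the set $A$ is an $\alpha$-random subset of $X\setminus B$, where
$$\alpha=\frac{2p\gamma}{(1-\gamma)(1-p)}\ge2p^2.$$
So we may generate $E\setminus B$ by keeping each point of $A$ with probability $p'/\alpha\le p^{L-2}$.

Take $t=\lceil2\ell\log N+\log s\rceil$ and $\tau=2t+\ell\lceil\log s\rceil\in O(\ell\log M)$. Call $(B,A)$ *shallow* if the restriction of $T$ has a decision tree of depth at most $\tau$. This fails with probability at most $N^{-2\ell}$. Call $B$ *good* if, given $B$, it fails with probability at most $N^{-\ell}$. By Markov's inequality, $B$ is good except with probability $N^{-\ell}$.

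Call $I\subseteq X\setminus B$ *minimal* if $T(B\cup I')\ne T(B\cup I)$ for every proper subset $I'$ of $I$. This notion does not involve $A$. Suppose that $(B,A)$ is shallow and $I\subseteq A$ is minimal. On input $I$ the tree queries every element of $I$, since an unqueried element could be dropped. So $I$ is determined by the positions of the answers $1$ along its path. Therefore $A$ contains at most $\binom\tau i$ minimal sets of size $i$.

Let $\rho=8M/\log(1/p)$, so that $p^{\rho}=2^{-8M}$ and $\rho\le\ell\le\tau$. We have $e\tau/\rho\in O(\log^3M)$, and hence $e\tau/\rho\le1/p$ by (6). For good $B$ define
$$\mathcal L(B)=\{T(B\cup I):\ I\text{ minimal},\ |I|\le\rho\}.$$
For the other $B$, let the list be empty.

*Size of the list.* Let $B$ be good, and let $m_i$ be the number of minimal sets of size $i\le\rho$. The expected number of them contained in $A$ is
$$m_i\alpha^i\le\binom\tau i+N^{-\ell}N^i\le2\binom\tau i.$$
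Hence
$$|\mathcal L(B)|\le2\alpha^{-\rho}\sum_{i\le\rho}\binom\tau i\le2\alpha^{-\rho}(e\tau/\rho)^\rho\le2p^{-3\rho}=2^{24M+1}.$$

*Probability of missing the list.* Let $B$ be good and $(B,A)$ shallow. A smallest $I\subseteq E\setminus B$ with $T(B\cup I)=T(B\cup E)$ is minimal. So the list is missed only if $E\setminus B$ contains a minimal set of size greater than $\rho$. This has probability at most
$$\sum_{i>\rho}\binom\tau ip^{(L-2)i}\le\sum_{i>\rho}p^{(L-3)i}\le2\cdot2^{-8M(L-3)}\le2^{1-4\ell}.$$
The total is at most $N^{-\ell}+N^{-2\ell}+2^{1-4\ell}\le2^{-3\ell}$. ∎

**The class.** Take the complete $2^M$-ary tree of depth $L$, which has $2^\ell$ leaves. Give each node $v$ at depth $j\ge1$ an independent $p_j$-random set $B_v$. Let $U_v$ be the union of these sets along the path to $v$, with the empty set at the root. Let $\mathcal F$ consist of the sets $U_f$ of the leaves $f$.

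For distinct leaves $f$ and $f'$, a given point lies in $B_f\setminus U_{f'}$ with probability at least $p_L(1-\sum_jp_j)\ge p_L/2$. So the probability that some two leaves have the same set is at most $4^\ell e^{-\ell\sqrt M/2}<1/2$. When the sets are distinct, $G(\mathcal F,\ell M)=|\mathcal F|=2^\ell$, and hence $\lambda_M(\mathcal F)=\ell$.

**All admissible maps at once.** Fix an admissible $T$. Let $v$ be a node at depth $j\ge1$ with parent $u$. For a leaf $f$ at or below $v$, we have $U_f=U_u\cup B_v\cup E$, where $E$ is the union of the sets strictly below $v$ on the path to $f$. The set $E$ is $p'$-random for a value $p'\le\sum_{i>j}p_i\le2p_j^L$ that depends only on $j$.

Apply Lemma 4 to the map $T(U_u\cup\cdot)$, and let $\mathcal L_v$ be the list assigned to $B_v$. This list depends only on $T$ and on the sets along the path to $v$. Say that $f$ *escapes at* $v$ if $T(U_f)\notin\mathcal L_v$.

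For a sequence $f_1,f_2,\dots$ of distinct leaves, let $v_i$ be the first non-root node on the path to $f_i$ that lies on none of the earlier paths. The sequence is *bad* for $T$ if every $f_i$ escapes at $v_i$.

Fix a sequence of length $K$, and condition on the sets along its first $i-1$ paths. They determine the first $i-1$ escape events and the set $U_u$ of the parent $u$ of $v_i$. The sets from $v_i$ down to $f_i$ are independent of them. By Lemma 4, the sequence is therefore bad with probability at most $2^{-3\ell K}$.

There are at most $2^{\ell K}$ sequences and $2^K$ admissible maps, and $2^{K+\ell K-3\ell K}<1/2$. So we can fix a tree whose leaves have distinct sets, and in which no admissible map has a bad sequence of length $K$.

Now let $T$ be any admissible map, and take a longest bad sequence, possibly empty. It has fewer than $K$ leaves. No other leaf $f$ extends it, so $T(U_f)\in\mathcal L_v$ for the node $v$ where the path to $f$ leaves the paths of the sequence. The parent of $v$ is the root or lies on those paths, so there are at most $KL2^M$ such nodes $v$. Hence
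$$|\{T(U):U\in\mathcal F\}|\le K+KL\cdot2^M\cdot2^{24M+1}<2^{26M}.$$
Thus no readout of $r$ flip-flops shatters $26M$ strings. ∎

### A.8 Proof of Corollary 2 (The Role of Groups)

One direction is Theorem 4(i). For the other, let $D$ be group-free. Its state is computed by a cascade of $r\ge1$ flip-flops, with $r$ depending only on $D$. Compose this cascade with the input and output functions of any one-component readout with core $D$. The result is an equivalent readout of $r$ flip-flops.

For every $L\ge26$ and all large enough $M$, Theorem 4(iii) gives a class $\mathcal F$ on which all such readouts have dimension below $26\,\lambda_M(\mathcal F)/L$. Hence no constant $C_D$ exists. ∎
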